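# How Many Hyperparameters Can the Evidence Framework Handle?

Claude

*Autonomous unpublished manuscript*

## Abstract

I compare two ways of handling a large number $m$ of hyperparameters in a Gaussian linear model: *maximizing* the evidence, and *integrating* over the hyperparameters exactly. Suppose that every normalized combination of the log hyperparameters has a nominal error bar of at most $\sqrt{2/\Gamma}$. For arbitrary designs, under a mild restriction on the search region, I prove that when $m\ll\Gamma^4$ the global maximum of the evidence recovers every hyperparameter. Its predictions then approach those made with the true values. The fourth power is sharp, with no logarithmic gap.

Exact integration under a broad prior, flat in the log hyperparameters, is reliable for $m\ll\Gamma/\log\Gamma$ but can fail when $m$ is of order $\Gamma$. So there is a wide regime in which the approximation finds the truth and the exact calculation need not. If the hyperparameters are really drawn from the prior, the two methods agree throughout $m\ll\Gamma^4$.

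## 1 Overfitting at the second level of inference

The evidence framework (Gull 1989; MacKay 1992) integrates out the parameters of a model and sets its hyperparameters by maximizing the resulting marginal likelihood. MacKay (1999) showed that this can be far better than the 'MAP' method, which does the two operations the other way round and can fail with a single hyperparameter. For one hyperparameter, whose posterior he assumed to be sharp, he proved that the evidence approximation makes accurate predictions. He expected the conclusions to extend to many hyperparameters.

With enough hyperparameters, however, the evidence itself overfits (Lotfi *et al.* 2022). How many can be afforded?

A natural guess is 'fewer than $\Gamma$', where $\Gamma$, defined below, plays the role of the number of well-determined parameters per hyperparameter. Tuning $m$ hyperparameters gains about $m/2$ in log evidence by fitting noise, whereas getting one of them wrong by a factor of two may cost only of order $\Gamma$. An argument that compares these two quantities must stop at $m\approx\Gamma$. I show that the guess is about right for integration, and far too pessimistic for optimization.

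| Method | Recovers all hyperparameters when | Can fail when |
|---|---|---|
| Exact integration, broad prior | $m\ll\Gamma/\log\Gamma$ | $m$ is of order $\Gamma$ |
| Evidence maximization | $m\ll\Gamma^4$ | $m$ is of order $\Gamma^4$ |

If the number of data points $N$ is of order $m\Gamma$, the two limits are $N^{1/2}$ and $N^{4/5}$.

The closest earlier work concerns variance components. For fixed $m$, and without assuming normality, Jiang (1996) found consistent roots of the likelihood equations. Jiang (1997) treated global maxima for balanced designs and over sieves. Dicker and Erdogdu (2017) gave finite-sample bounds for two components. Zwiernik *et al.* (2017) studied linear covariance models given many replicates of the data vector. Ekvall and Bottai (2025) let $m$ grow, and analysed the score at the true value. Petrone *et al.* (2014) gave conditions for empirical and full Bayesian inference to merge, and Scott and Berger (2010) showed that they can differ in variable selection. Biases that accumulate over many groups go back to Neyman and Scott (1948). For independent strata, Sartori (2003) showed that removing the leading bias permits many more groups. I know of no earlier determination of either limit in the table.

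## 2 The model and the two methods

The data are $\mathbf y=\sum_{c=1}^m\Phi_c\mathbf w_c+\boldsymbol\nu\in\mathbb R^N$. The weights in class $c$ are independent Gaussians with mean zero and variance $\theta_c=1/\alpha_c$, and the Gaussian noise has covariance $K_0$. The evidence is

$$P(\mathbf y|\theta)=\mathrm{Normal}(0,K(\theta)),\qquad K(\theta)=K_0+\sum_c\theta_cK_c, \tag{1}$$

where $K_c=\Phi_c\Phi_c^{\mathsf T}$. I allow any positive semidefinite $K_0,\dots,K_m$. This covers unknown noise levels, sums of Gaussian process kernels, and restricted maximum likelihood. The data are generated with a value $\theta^*$ that has positive components and invertible $K_*=K(\theta^*)$.

**Definition 1** *Let $P_c=\theta_c^*K_*^{-1/2}K_cK_*^{-1/2}$ and $J_{cd}=\operatorname{tr}P_cP_d$. Then $\Gamma$ is the smallest eigenvalue of $J$.*

The Fisher information for $\log\alpha$ is $J/2$. With one hyperparameter, $\Gamma=\sum_a\lambda_a^2/(\lambda_a+\alpha)^2=\gamma-n_e/4$ in the notation of MacKay (1999).

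The *ideal approach* averages over the posterior distribution of $\theta$. The *evidence approximation* substitutes a global maximizer $\hat\theta$ of (1) over a region $\Theta\subset[0,\infty)^m$. (If there is no maximizer, $\hat\theta$ is arbitrary.)

**Condition 1** *$\Theta$ contains every $\theta$ with $\max_c|\theta_c/\theta_c^*-1|\le1/2$, and $K(\theta)\succeq\exp(-\Gamma^{1/10})K_*$ throughout $\Theta$.*

No upper bound on $\theta$ is needed. If the noise is known and the largest signal-to-noise ratio is at most $\exp(\Gamma^{1/10})-1$, one may take $\Theta=[0,\infty)^m$.

A *predicted quantity* $y_{\rm new}$ is a scalar, specified in advance, such as a linear function of the weights or a new datum. Its joint distribution with $\mathbf y$ has the form (1), and I assume that this distribution is nonsingular at $\theta^*$.

Throughout, $C$ and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $\Gamma\to\infty$. Nothing depends on $N$ or on the number of weights.

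## 3 Comparison of the methods in two examples

In both examples the noise variance is 1, every $\theta^*_c=1$, and all the $K_c$ are diagonal, so that the data are independent. Put $M=m-1$ and

$$\vartheta_c=\theta_c+\theta_m/\sqrt M,\qquad c=1,\dots,M.$$

An error in $\theta_m$ is also an error of prediction, since $\theta_m$ is the predictive variance of an unmeasured weight in class $m$.

### 3.1 Integration can fail when $m$ is of order $\Gamma$

Take $n$ data with variance $1+\theta_m$ and, for each $c\le M=2n$, another $n$ data with variance $1+\vartheta_c$. Then
$$v^{\mathsf T}Jv\asymp n\Big[v_m^2+\sum_{c\le M}(v_c+v_m/\sqrt M)^2\Big]\asymp n|v|^2,$$
so $m\asymp\Gamma\asymp n$.

**Proposition 1** *Let the prior be uniform in $\log\theta$ on $[1/n,n]^m$. As $n\to\infty$, the posterior probability that $\theta_m\ge\sqrt{n/2}$ tends to 1 in probability.*

**Proof:** With probability tending to 1, all $m$ sample variances are within $n^{-1/3}$ of 2. Normalize the likelihood of group $c$ to a density $g_c$ over $\vartheta_c>0$. It then has mass at most $\exp(-n^{1/3}/C)$ outside $|\vartheta_c-1|\le2n^{-1/3}$.

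Put $t=\theta_m/\sqrt M$. Integrating out $\theta_c$ gives the factor $\int_{1/n}^ng_c(\theta+t)\,d\theta/\theta$. For large $n$ this is at most 3 when $t\le1/2$, and at least $n^{1/4}/3$ in the window $n^{-1/4}\le1-t\le2n^{-1/4}$.

Omitting powers of $2\pi$, the likelihood of the first $n$ data is at most 1 everywhere and at least $(Cn)^{-n/4}$ in the window. The window has prior probability at least $1/n$. Its posterior odds against $t\le1/2$ are therefore at least $n^{-1}(Cn)^{-n/4}(n^{1/4}/9)^{2n}$, which tends to infinity. ∎

On the same data, Theorem 1 below shows that the evidence maximum has $\hat\theta_m\to1$.

### 3.2 Optimization can fail when $m$ is of order $\Gamma^4$

Now, for each $c\le M$, take $n$ data with variance $1+\vartheta_c$ and $n$ with variance $1+3\vartheta_c$. Add $Mn$ data with variance $1+\mu$, where $\mu=M^{-1}\sum_{c\le M}\theta_c$. Again $\Gamma\asymp n$, since
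$$v^{\mathsf T}Jv\asymp n\Big[\sum_{c\le M}(v_c+v_m/\sqrt M)^2+\frac1M\Big(\sum_{c\le M}v_c\Big)^2\Big]\asymp n|v|^2 .$$

**Proposition 2** *Let $\Theta=[0,\infty)^m$ and let $n,M\to\infty$ with $M\le n^{10}$. Then*

$$\hat\theta_m=1+(b_0+o(1))\frac{\sqrt M}{n^2}+O_P(n^{-1/2}),\qquad b_0=\frac{11520}{13^5}. \tag{2}$$

**Proof:** The evidence factorizes in the coordinates $(\vartheta_1,\dots,\vartheta_M,\mu)$. In one group, put $u=\vartheta_c-\vartheta_c^*$. Relative to their true values, the two model variances are $1+p_iu$, where $(p_1,p_2)\to(1/2,3/4)$. The corresponding sample variances are $1+Y_i$, with independent $Y_i\sim\chi^2_n/n-1$.

We minimize $\sum_i[\log(1+p_iu)+(1+Y_i)/(1+p_iu)]$. At $Y=0$ this is coercive and has a unique, nondegenerate minimum at $u=0$. So on a fixed neighbourhood of $Y=0$ the global minimizer is the analytic root of
$$\sum_i\frac{p_i(Y_i-p_iu)}{(1+p_iu)^2}=0 .$$
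All the groups fall in this neighbourhood, except with probability $O(Me^{-n/C})$.

Write $S=p_1^2+p_2^2$, $q=p_1p_2$, $\sigma=p_1+p_2$ and $d=p_2-p_1$. Introduce the uncorrelated variables $a=(p_1Y_1+p_2Y_2)/S$ and $r=q(p_2Y_1-p_1Y_2)/S$. The equation becomes $u=a+rh(u)$, where
$$h(u)=\frac{d(2u+\sigma u^2)}{S+2q\sigma u+2q^2u^2}=\sum_{j\ge1}h_ju^j,\qquad h_1=\frac{2d}S,\quad h_2=\frac{d\sigma(S-4q)}{S^2}.$$
Hence
$$u=a+h_1ra+(h_2ra^2+h_1^2r^2a)+(h_3ra^3+3h_1h_2r^2a^2+h_1^3r^3a)+O(|Y|^5).$$
Since $\mathbb EY_i^2=2/n$ and $\mathbb EY_i^3=8/n^2$,
$$\mathbb Era^2=-\frac{8q^2d}{n^2S^3},\qquad\mathbb Er^2a=\frac{8q^3\sigma}{n^2S^3},\qquad\mathbb Er^2a^2=\frac{4q^2}{n^2S^2}+O(n^{-3}).$$
The other two quartic terms have means $O(n^{-3})$. So $u$, set to zero outside the neighbourhood, has variance $O(1/n)$ and mean
$$\frac{16\,d^4\sigma q^2}{S^5n^2}+O(n^{-5/2})=\frac{b_0+o(1)}{n^2}.$$

Also $\hat\mu=1+O_P((Mn)^{-1/2})$. Substituting in $\theta_m=\sqrt M\,(M^{-1}\sum_c\vartheta_c-\mu)$ gives (2). With probability tending to 1 all the resulting $\theta_c$ are positive, so this point is the maximizer over $\Theta$. ∎

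## 4 Conditions under which each method works

The main result is that no design is substantially worse than the second example.

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Assume Condition 1, $\Gamma\ge1/c_0$ and $m\le c_0\Gamma^4$, and put*

$$\varepsilon=\sqrt{\frac{\log\Gamma}{\Gamma}}+\frac{\sqrt m}{\Gamma^2}. \tag{3}$$

*(a) With probability $1-O(\Gamma^{-10})$, the evidence has a unique global maximizer over $\Theta$, and $\max_c|\hat\theta_c/\theta_c^*-1|\lesssim\varepsilon$.*

*(b) For every predicted quantity, the expected total variation distance between $P(y_{\rm new}|\mathbf y,\hat\theta)$ and $P(y_{\rm new}|\mathbf y,\theta^*)$ is $O(\varepsilon)$.*

Proposition 2 shows that the second term of (3) is attained. The proof uses only $J\succeq\Gamma I$, so $\Gamma$ may be any lower bound on the smallest eigenvalue. This yields a many-hyperparameter version of MacKay's theorem, with no assumption on the shape of the posterior.

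**Corollary 1** *Fix $\Theta$ and $\Gamma$, and let $\theta^*$ be drawn from any prior. Suppose that $J\succeq\Gamma I$ and the hypotheses of Theorem 1 hold outside a set of prior probability $p$. Then the expected total variation distance between $P(y_{\rm new}|\mathbf y,\hat\theta)$ and the ideal prediction $P(y_{\rm new}|\mathbf y)$ is $O(\varepsilon+p)$.*

**Proof:** The ideal prediction is the conditional average of $P(y_{\rm new}|\mathbf y,\theta^*)$ given $\mathbf y$, and total variation distance is convex. ∎

The first example is also nearly the worst possible.

**Theorem 2** *Let the prior be uniform in $\log\theta$ on a box that contains $\prod_c[\theta^*_c/2,\,2\theta^*_c]$ and lies within $\prod_c[\theta_c^*/\Gamma^2,\,\Gamma^2\theta_c^*]$. Let $\Gamma\to\infty$ with $m=o(\Gamma/\log\Gamma)$. Then the posterior probability that $\max_c|\theta_c/\theta^*_c-1|\le C\sqrt{m\log\Gamma/\Gamma}$ tends to 1 in probability.*

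The proofs compare the evidence with its value at a *base point*. This is an unbiased approximate solution of the evidence equations, which has already absorbed the gain from fitting noise. Section 5 constructs it, and section 6 shows that the global maximum is nearby.

## 5 Solving the evidence equations in many dimensions

From here on $\Gamma$ is large and $m\le c_0\Gamma^4$, with $c_0$ small. Implied constants do not depend on $c_0$. Put
$$\delta=\Gamma^{-1/2},\qquad\varepsilon_0=\delta\sqrt{\log\Gamma},\qquad b=\sqrt m\,\delta^3,$$
so that $\varepsilon=\varepsilon_0+\delta b$.

The vector $z=K_*^{-1/2}\mathbf y$ is standard normal. Let $\mathcal V$ be the span of the $P_c$. Identify $\theta$ with $U=\sum_cu_cP_c\in\mathcal V$, where $u_c=\theta_c/\theta_c^*-1$, and write $|U|_\infty=\max_c|u_c|$. Up to a constant, $-2\log P(\mathbf y|\theta)$ is
$$f(U)=\log\det(I+U)+z^{\mathsf T}(I+U)^{-1}z .$$

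Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Frobenius inner product and norm, and let $\Pi$ be orthogonal projection onto $\mathcal V$. The matrices $E_i=\sum_c(J^{-1/2})_{ic}P_c$ form an orthonormal basis of $\mathcal V$. Because $P_c\succeq0$ and $\sum_cP_c\preceq I$,

$$\|U\|_{\rm op}\le|U|_\infty\le\Big(\sum_cu_c^2\Big)^{1/2}\le\delta\|U\|,\qquad\sum_iE_i^2\preceq\delta^2\sum_cP_c^2\preceq\delta^2I. \tag{4}$$

### 5.1 Means and variances of the terms in the expansion

Put $Y=zz^{\mathsf T}-I$, and $[F]=\Pi F-\mathbb E\Pi F$ for a random matrix $F$. Define *words* and *letters* recursively. A letter is $[F]$ for a word $F$. A word is either a product of at least two letters, or a product, in any order, of one factor $Y$ and zero or more letters. Its *order* is the number of $Y$'s it contains at all depths.

**Lemma 1** *If $F$ is a word of order $k$ and $A$ is a fixed matrix with $\|A\|=1$, then*
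$$\operatorname{Var}\langle A,F\rangle\le C_k\delta^{2k-2},\qquad|\mathbb E\langle A,F\rangle|\le C_k\sqrt m\,\delta^{k-1}.$$
*For odd $k$ the second bound improves to $C_k\sqrt m\,\delta^k$.*

The device of orienting a diagram and reading it as a product of operators is taken from Mingo and Speicher (2012). Here the orientation is chosen so as to collect powers of $\delta$.

**Proof:** *Diagrams.* Write each letter as $[F']=\sum_iE_i(\operatorname{tr}E_iF'-\mathbb E\operatorname{tr}E_iF')$ and unfold recursively. Apart from the centring, $\langle A,F\rangle$ becomes a sum over indices of a product of traces, one for each node of a rooted tree. Each edge carries an index $i$, and $E_i$ occurs once at each end of it. The root trace contains $A^{\mathsf T}$, and $k$ of the traces contain $Y$. For the variance, take two such trees and join their roots by a *virtual* edge, which carries no index.

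Expand the expectation in cumulants of the traces containing $Y$. This gives a sum over partitions of those nodes into blocks of sizes $r\ge2$. The joint cumulant of $\operatorname{tr}M_1Y,\dots,\operatorname{tr}M_rY$ is $2^{r-1}$ times the sum, over cyclic orders, of the trace of the product of the symmetrized $M_j$.

Say that a block *crosses* an edge if it has nodes on both sides of that edge. Replacing a subtree by its expectation retains exactly the partitions in which the edge above it is not crossed. By inclusion–exclusion, the centring therefore retains exactly the partitions in which every edge, including the virtual one, is crossed.

A bounded number of terms remain, each a sum over indices of a product of deterministic traces. Call a trace a *ring* and the matrices in it *beads*. The graph of rings is obtained from the tree by merging the nodes of each block. It is connected, and since every edge is crossed, every edge lies on a cycle. A node with $n$ children supplies $n+1$ beads. So every ring has length $l\ge2$, and

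$$\sum_{\rm rings}(l-2)=j(k-1)+\sum_{\rm blocks}(r-2), \tag{5}$$

where $j=1$ for the mean and $j=2$ for the variance.

*Operator bound.* Regard an $E$ bead as a tensor with one index leg and two matrix legs, and an $A$ bead as a tensor with two matrix legs. Put the beads in any order. Each becomes a linear map from the legs joined to earlier beads to the legs joined to later ones. The term is the composition of these maps, tensored with identities, so it is bounded by the product of their operator norms. For an $E$ bead the norm is:

- 1, if the index leg is alone on its side;
- at most $\delta$, by (4), if the two matrix legs are on opposite sides;
- $\sqrt m$, if all three legs are on the same side.

*Choice of order.* I give each ring an *entry* bead and a different *exit* bead, and make both arcs from entry to exit increasing. For the mean, start with the root ring, taking $A$ as entry and any other bead as exit. For the variance, take a cycle through the virtual edge and delete that edge. This leaves a chain of one or more rings, which I order from one $A$ bead to the other.

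While unused edges remain, choose one that touches an ordered ring, and follow a cycle through it until an ordered ring is reached again. This path has two distinct end beads, since no bead has two index legs. Traversing it from the earlier end to the later assigns an entry and an exit to each new ring. Insert the new beads, ring by ring, just after the earlier end.

In the final order each $A$ bead contributes 1, and for the mean the last bead contributes $\sqrt m$. All other entries and exits contribute 1. The remaining $l-2$ beads of each ring contribute at most $\delta$ each. Now apply (5), noting for the mean that if $k$ is odd, some block has $r\ge3$. ∎

### 5.2 Uniform control of quadratic forms

I use two standard tools. First, let $\xi$ be an odd, $O(1)$-Lipschitz vector function of $z$. For fixed $A$ and $t\ge1$ we have $\mathbb E|A\xi|^2\lesssim\|A\|^2$ and, with probability $1-O(e^{-t^2})$,

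$$|A\xi|\lesssim\|A\|+t\|A\|_{\rm op},\qquad|\xi^{\mathsf T}A\xi-\mathbb E\xi^{\mathsf T}A\xi|\lesssim t\|A\|+t^2\|A\|_{\rm op}. \tag{6}$$

These are the Gaussian Poincaré and concentration inequalities and Theorem 2.3 of Adamczak (2015).

Second, let $\mathcal N_r(\eta)$ be the number of $|\cdot|_\infty$-balls of radius $\eta$ needed to cover $\{U\in\mathcal V:\|U\|\le r\}$. By (4) and the dual Sudakov inequality (Ledoux and Talagrand 1991, section 3.3),

$$\log\mathcal N_r(\eta)\lesssim(\delta r/\eta)^2\log\Gamma,\qquad\int_0^\infty\sqrt{\log\mathcal N_r(\eta)}\,d\eta\lesssim\delta r\log^{3/2}\Gamma. \tag{7}$$

In the integral, use the volume bound $m\log(1+2\delta r/\eta)$ for $\eta<\delta r/\sqrt m$, and $\mathcal N_r=1$ for $\eta\ge\delta r$.

The next lemma adapts a bound of Krahmer *et al.* (2014) to vectors with dependent components.

**Lemma 2** *Let $\xi$ be as in (6). Let $\mathcal M\ni0$ be a set of matrices with $\|M\|\le\rho$ and $\|M\|_{\rm op}\le a$, and with operator-norm covering numbers $\mathcal N(\eta)$. For $\lambda\ge1$ put $\mathcal I=a\sqrt\lambda+\int_0^a\sqrt{\log\mathcal N(\eta)}\,d\eta$. With probability $1-O(e^{-\lambda})$,*
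$$\sup_{M\in\mathcal M}\big||M\xi|^2-\mathbb E|M\xi|^2\big|\lesssim\rho\mathcal I+\mathcal I^2 .$$

**Proof:** Suppose $\|A\|\le2\rho$, $\|H\|_{\rm op}\le\eta$ and $t\ge1$. Let $Q$ project onto the left singular vectors of $A$ with singular values above $\rho/t$. Its rank is at most $4t^2$. Split
$$A\xi\cdot H\xi=A\xi\cdot QH\xi+\xi^{\mathsf T}A^{\mathsf T}(I-Q)H\xi .$$
Here $\|QH\|\le2t\eta$. The matrix in the last term has Frobenius norm at most $2\rho\eta$ and operator norm at most $\rho\eta/t$. By (6), with probability $1-O(e^{-t^2})$, the product $A\xi\cdot H\xi$ is within $O(\eta t(\rho+|A\xi|))$ of its mean.

Approximate $M$ by points $M_j$ of nets in $\mathcal M$ at the scales $\eta_j=2^{-j}a$, with $M_0=0$. Apply the preceding bound to all pairs $A=M_j+M_{j-1}$, $H=M_j-M_{j-1}$, with $t^2=2\log\mathcal N(\eta_j)+j+\lambda$. Summing over $j$, the supremum $Z$ in the lemma satisfies $Z\lesssim\mathcal I(\rho+\sup_M|M\xi|)\lesssim\mathcal I(\rho+\sqrt Z)$. This gives the claim. ∎

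**Definition 2** *An event is* good *if it is invariant under $z\mapsto-z$ and has probability $1-O(\Gamma^{-10})$. An even or odd function of $z$ is* tame *if it is $O(1)$-Lipschitz on some good event, matrices being measured in the Frobenius norm.*

Every event of this probability contains a good one. By Kirszbraun's theorem and symmetrization, a tame function $\xi$ agrees on a good event with a globally $O(1)$-Lipschitz function $\bar\xi$ of the same parity.

For an odd tame vector $\xi$, apply Lemma 2 to the unit ball of $\mathcal V$, using (7) with $a=\delta$ and $\lambda=10\log\Gamma$. On a good event, for all $V\in\mathcal V$,

$$|V\xi|^2=\mathbb E|V\bar\xi|^2+o(1)\|V\|^2,\qquad\text{and so}\quad|V\xi|\lesssim\|V\|. \tag{8}$$

**Lemma 3** *Every letter $Z$ of bounded order is tame, and $|Z|_\infty\lesssim\varepsilon_0$ on a good event. If $\xi$ is an odd tame vector, so is $Z\xi$.*

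**Proof:** Suppose first that $Z$ is tame. Each of its coordinates has mean zero and variance $O(\delta^2)$, by (4) and Lemma 1. The corresponding coordinate of $\bar Z$ is $O(\delta)$-Lipschitz, and is $O(\delta)$ with probability at least $1/2$. Gaussian concentration and a union bound give $|Z|_\infty\lesssim\varepsilon_0$ on a good event. With primes denoting values at a second point $z'$, we have $Z'\xi'-Z\xi=Z'(\xi'-\xi)+(Z'-Z)\xi$. So $Z\xi$ is tame, by (8).

Tameness of letters now follows by induction. Products $M_1,M_2$ of tame letters are tame, since the factors have bounded operator norms. A word containing $Y$ has the form $M_1YM_2=\xi_1\xi_2^{\mathsf T}-M_1M_2$, where $\xi_1=M_1z$ and $\xi_2=M_2^{\mathsf T}z$ are tame. Finally $\Pi(\xi_1\xi_2^{\mathsf T})$ is tame, by (8) and the identity
$$\langle V,\xi_1'\xi_2'^{\mathsf T}-\xi_1\xi_2^{\mathsf T}\rangle=(\xi_1'-\xi_1)\cdot V\xi_2'+V\xi_1\cdot(\xi_2'-\xi_2).\qquad∎$$

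### 5.3 The base point

For $X\in\mathcal V$ write
$$W=(I+X)^{-1},\qquad\zeta=Wz,\qquad R=\zeta\zeta^{\mathsf T}-W=W(Y-X)W .$$
The gradient of $f$ at $X$ is $-\Pi R$.

**Lemma 4** *There is an even polynomial function $X(z)\in\mathcal V$ such that:*

*(i) $X$, $W$ and $\zeta$ are tame, and on a good event $|X|_\infty\lesssim\varepsilon_0$ and $\|\Pi R\|\lesssim b$;*

*(ii) for each fixed symmetric $A$, $|\langle A,R\rangle|\lesssim(1+b)\|A\|$ with probability at least $3/4$.*

**Proof:** Substitute $X=X_1+X_2+\cdots$, with $X_k$ of order $k$, in the formal series
$$R+X=\sum_{p,q\ge0}(-X)^pY(-X)^q+\sum_{n\ge2}n(-X)^n .$$
Its part $S_k$ of order $k$ involves only $X_1,\dots,X_{k-1}$. So we may define $X_k=[S_k]$ recursively, and each $S_k$ is then a linear combination of words. The first two are
$$S_1=Y,\qquad S_2=2X_1^2-X_1Y-YX_1 .$$
Both have mean zero, because $\mathbb EX_1^2=\mathbb EX_1Y=\mathbb EYX_1=2\sum_iE_i^2$. (This reflects the known absence of first-order bias in restricted maximum likelihood; see Datta and Lahiri 2000.) By Lemma 1, every word of bounded order $k\ge3$ has a mean of norm $O(b)$.

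Set $X=\sum_{k\le30}X_k$, $\tilde W=\sum_{p=0}^{30}(-X)^p$ and $\tilde R=\tilde W(Y-X)\tilde W$. Then
$$\tilde R=-X+\sum_{k\le30}S_k+T,$$
where $T$ is a fixed finite combination of words of order above 30. Consequently $\|\mathbb E\tilde R\|\lesssim b$, $\operatorname{Var}\langle A,\tilde R\rangle\lesssim\|A\|^2$, and $\Pi\tilde R=\Pi\mathbb E\tilde R+[T]$. Lemma 1 also gives $\mathbb E\|[T]\|^2\lesssim m\delta^{60}$ and $\mathbb E\|X\|^2\lesssim m$. By Chebyshev's inequality, $\tilde R$ has the two properties claimed for $R$, and $\|X\|\lesssim\Gamma^7$ on a good event.

By Lemma 3, $X$ and $\xi=\tilde Wz$ are tame and $|X|_\infty\lesssim\varepsilon_0$. We have $\tilde R=\xi\xi^{\mathsf T}-\tilde W(I+X)\tilde W$ and $\tilde W=W(I+X^{31})$. Using (8) for $z$, on a good event
$$|\zeta-\xi|+\|W-\tilde W(I+X)\tilde W\|\lesssim\varepsilon_0^{30}\Gamma^7\lesssim\delta^3 .$$
So $|\langle A,R-\tilde R\rangle|\lesssim\delta^3(\|A\|+|A\xi|)$ for all symmetric $A$. Together with (8) and (6), this transfers the two properties to $R$.

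It also shows that $|V\zeta|\lesssim\|V\|$ for all $V\in\mathcal V$. Hence $W$ and $\zeta$ are tame, because

$$W'-W=-W'(X'-X)W,\qquad\zeta'-\zeta=W'(z'-z)-W'(X'-X)\zeta.\qquad∎ \tag{9}$$

The next lemma exploits parity, as Kackar and Harville (1981) did in proving plug-in predictors unbiased.

**Lemma 5** *Let $U=\sum_cu_cP_c$ be even and tame, with $|U|_\infty\le\eta$ on a good event, where $\eta\ge\varepsilon_0$. Let $\xi$ be odd and tame. Let the fixed vectors $a_c$ satisfy $|\sum_cv_ca_c|\le\max_c|v_c|$ for all $v$. Then $h=\sum_cu_c\,a_c\cdot\xi$ satisfies $\mathbb E[h^2\mathbf 1_{\mathcal G}]\lesssim\eta^2$ for some good event $\mathcal G$.*

**Proof:** Taking random signs for $v$ shows that $\sum_c|a_c|^2\le1$. So by (6), $\sum_c(a_c\cdot\xi)^2\lesssim\log\Gamma$ on a good event. There, by (4),
$$|h'-h|\lesssim\eta|\xi'-\xi|+\varepsilon_0\|U'-U\|\lesssim\eta|z'-z| .$$
An odd Lipschitz extension of $h$ has mean zero, and the Poincaré inequality applies. ∎

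From now on $X,W,\zeta,R$ refer to the base point. For a unit vector $a$, take $U=X$, $\xi=\zeta$ and $a_c=P_ca$, so that $h=a\cdot(z-\zeta)$. The variable $a\cdot(z-\bar\zeta)$ has a bounded fourth moment, so the complement of $\mathcal G$ adds only $O(\Gamma^{-5})$ to its second moment. Therefore

$$\|\mathbb E\bar\zeta\bar\zeta^{\mathsf T}-I\|_{\rm op}\lesssim\varepsilon_0. \tag{10}$$

By (8), on a good event,

$$|V\zeta|=(1+o(1))\|V\|\quad\text{uniformly over }V\in\mathcal V. \tag{11}$$

## 6 The evidence is small away from the base point

For a displacement $D\in\mathcal V$ with $I+D\succ0$, define
$$B=D(I+D)^{-1},\qquad\ell(D)=\log\det(I+D)-\operatorname{tr}B .$$
An eigenvalue $d$ of $D$ contributes $\ell(d)=\log(1+d)-d/(1+d)$. This is of order $1/(1+d)$ for $d<-1/2$, of order $d^2$ on $[-1/2,1]$, and of order $\log(1+d)$ for $d>1$. In particular $\ell(d)\gtrsim\log(1+d^2)$. By (4) and the concavity of the logarithm,

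$$\ell(D)\gtrsim\frac{\log(1+|D|_\infty^2)}{|D|_\infty^2}\|D\|^2\ge\Gamma\log(1+|D|_\infty^2). \tag{12}$$

Fix an absolute $c_1>0$ such that $|D|_\infty\ge1/20$ implies $\ell(D)\ge c_1\Gamma$. Put $s=\Gamma^{-1/8}$ and
$$\mathcal D_L=\{D\in\mathcal V:\ I+D\succeq(s/2)I,\ \ \ell(D)\le L\}.$$

### 6.1 Counting the distant alternatives

**Lemma 6** *For $L\ge c_1\Gamma$, the set $\mathcal D_L$ can be partitioned into $\exp(O(\delta^2L\log^2\Gamma))$ cells, each of diameter at most 1 in $|\cdot|_\infty$ and $O(\sqrt L)$ in $\|\cdot\|$.*

**Proof:** Suppose $D_1,D_2\in\mathcal D_L$ and $|D_1-D_2|_\infty\le2^j$, where $j\ge0$. Put $L_j=L/(j+1)$. The eigenvalues of either matrix satisfy $\sum\min(d^2,4^j)\lesssim4^jL_j$.

Remove from each matrix the part with eigenvalues exceeding $2^j$. What remains has operator norm at most $2^j$ and squared Frobenius norm $O(4^jL_j)$. The difference of the removed parts has rank $O(L_j)$ and operator norm at most $3\cdot2^j$. Hence

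$$\|D_1-D_2\|^2\lesssim4^jL_j. \tag{13}$$

By (7), a subset of $\mathcal D_L$ of $|\cdot|_\infty$-diameter at most $2^j$ can therefore be split into $\exp(O(\delta^2L_j\log\Gamma))$ pieces of diameter at most $2^{j-1}$. It can also be split into $2^m$ such pieces. By (12), we may start from some $j\lesssim\delta^2L$ and halve repeatedly down to diameter 1. The logarithm of the number of cells is at most a constant times
$$\sum_{1\le j\le C\delta^2L}\min\Big(m,\frac{\delta^2L\log\Gamma}{j}\Big)\lesssim\delta^2L\log^2\Gamma,$$
as one sees by splitting the sum at $j=\delta^2L/m$. Finally apply (13) with $j=0$. ∎

### 6.2 Bounds on the evidence

**Lemma 7** *On a good event the following hold for all $D\in\mathcal V$.*

*(i) If $|D|_\infty\le1/10$, then*
$$\tfrac14\|D\|^2-Cb\|D\|\le f(X+D)-f(X)\le2\|D\|^2+Cb\|D\| .$$

*(ii) If $|D|_\infty>1/10$ and $X+D$ corresponds to a point of $\Theta$, then $\tilde D=(1-s)D$ satisfies $I+\tilde D\succeq(s/2)I$ and $\ell(\tilde D)\ge c_1\Gamma$, and*
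$$f(X+D)-f(X)\ge\ell(\tilde D)/4 .$$

**Proof:** Part (i) follows from the identity
$$f(X+D)-f(X)=-\langle D,\Pi R\rangle+\big[\log\det(I+WD)-\operatorname{tr}WD\big]+(D\zeta)^{\mathsf T}(I+X+D)^{-1}D\zeta .$$
The first term is $O(b\|D\|)$. The second lies between $-0.6\|D\|^2$ and 0. By (11), the third lies between $0.85\|D\|^2$ and $2\|D\|^2$.

Part (ii) takes three steps. The first two concern any $D\in\mathcal V$ with $I+D\succeq(s/2)I$.

*Step 1: a deterministic inequality.* We have $I+WD=(I+(W-I)B)(I+D)$, and $\|(W-I)B\|_{\rm op}\lesssim\varepsilon_0/s=o(1)$. Thus
$$\log\det(I+WD)\ge\ell(D)+\operatorname{tr}WB-C\varepsilon_0^2\|B\|^2 .$$
For any vector $a$, $z^{\mathsf T}(I+X+D)^{-1}z\ge2a\cdot z-a^{\mathsf T}(I+X+D)a$. Taking $a=(I-B)\zeta$ gives
$$z^{\mathsf T}(I+X+D)^{-1}z\ge z^{\mathsf T}Wz-\zeta^{\mathsf T}B\zeta-(B\zeta)^{\mathsf T}XB\zeta .$$
Adding the two inequalities,

$$f(X+D)-f(X)\ge\ell(D)-\langle B,R\rangle-C\varepsilon_0\big(\|B\|^2+|B\zeta|^2\big). \tag{14}$$

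*Step 2: the random terms.* Let $L=2^jc_1\Gamma$ with $j\ge0$. Fix a point $D_0$ in each cell of $\mathcal D_L$, and put $B_0=D_0(I+D_0)^{-1}$. Write $B_0=A_0-M_0^2$, where $M_0\succeq0$ and $-M_0^2$ is the part of $B_0$ belonging to eigenvalues of $D_0$ below $-1/2$. Then $\|A_0\|^2+\|M_0\|^2\lesssim L$ and $\|A_0\|_{\rm op}\le1$.

For $D$ in the cell, put $G=D-D_0$. The resolvent identity $B-B_0=(I-B_0)G(I-B)$ gives

$$B=G+A_0-M_0^{\mathsf T}M_0-B_0^{\mathsf T}G-\big(G(I-B_0)\big)^{\mathsf T}B. \tag{15}$$

I bound the inner product of $R$ with each term. First, since $G\in\mathcal V$, Lemma 4(i) gives $|\langle G,R\rangle|\lesssim b\sqrt L$.

Next, on a good event $\langle A_0,R\rangle$ equals $\bar\zeta^{\mathsf T}A_0\bar\zeta-\langle A_0,\bar W\rangle$. By (6) and Gaussian concentration, this is within $O(t\sqrt L+t^2)$ of its mean with probability $1-O(e^{-t^2})$. Lemma 4(ii) then forces the mean to be $O((1+b)\sqrt L)$. Taking $t^2=C\delta^2L\log^2\Gamma$ gives $|\langle A_0,R\rangle|\le Cb\sqrt L+o(L)$ for all cells at once.

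For the three products, consider the matrices $M_0$, $B_0$, $G$, $G(I-B_0)$ and $B$. Their Frobenius norms are $O(\sqrt L/s)$ and their operator norms are $O(1/s)$. Within a cell they are $O(s^{-2})$-Lipschitz functions of $D$, from $|\cdot|_\infty$ to the operator norm. Let $\mathcal M$ consist of 0, these five matrices, and their pairwise sums and differences, as $D$ ranges over $\mathcal D_L$.

Apply Lemma 2 to $\bar\zeta$ with $\lambda=C\delta^2L\log\Gamma$. By Lemma 6 and (7), $\mathcal I\lesssim s^{-2}\delta\sqrt L\log^{3/2}\Gamma$, so
$$\rho\mathcal I+\mathcal I^2\lesssim L\,\Gamma^{-1/8}\log^{3/2}\Gamma=o(L).$$
By (10) and Lemma 4(i), both $\mathbb E|M\bar\zeta|^2$ and $\langle M^{\mathsf T}M,W\rangle$ are within $O(\varepsilon_0L/s^2)=o(L)$ of $\|M\|^2$. Hence $\langle M^{\mathsf T}M,R\rangle=o(L)$ uniformly over $\mathcal M$. By polarization, the three products in (15) contribute $o(L)$. The last term of (14) is $O(\varepsilon_0L/s^2)=o(L)$ as well.

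With $C$ large enough, these bounds fail with probability $O(\Gamma^{-10\cdot2^j})$, so they hold for all $j$ on one good event. Recall that $b\le\sqrt{c_0\Gamma}$, and choose $j$ with $\ell(D)\le L\le2\ell(D)$. For small $c_0$ we obtain

$$f(X+D)-f(X)\ge\ell(D)/2\quad\text{whenever }I+D\succeq(s/2)I\text{ and }\ell(D)\ge c_1\Gamma. \tag{16}$$

*Step 3: very small eigenvalues.* Let $D$ be as in (ii). Since $I+X+\tilde D\succeq s(I+X)$ and $\varepsilon_0=o(s)$, we have $I+\tilde D\succeq(s/2)I$. Also $|\tilde D|_\infty\ge1/20$. So (16) applies to $\tilde D$.

Let $\tau$ run over the eigenvalues of $I+WD$, and put $\tilde\tau=s+(1-s)\tau$. The quadratic term of $f$ is convex in $U$, so
$$(1-s)\big[f(X+D)-f(X)\big]\ge f(X+\tilde D)-f(X)-\sum_\tau\psi(\tau),$$
where $\psi(\tau)=\log\tilde\tau-(1-s)\log\tau$.

Both $\psi(\tau)$ and $\ell(\tilde\tau-1)$ vanish at $\tau=1$, and the ratio of their derivatives is $s\tilde\tau/((1-s)\tau)$. So $\psi(\tau)\le4s\,\ell(\tilde\tau-1)$ for $\tau\ge s$. For $\tau<s$, Condition 1 gives $\psi(\tau)\le\log(1/\tau)\lesssim\Gamma^{1/10}$, while $\ell(\tilde\tau-1)\gtrsim1/s$.

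The numbers $\tilde\tau-1$ are the eigenvalues of $W^{1/2}\tilde DW^{1/2}$. By the min–max principle they equal those of $\tilde D$ up to factors $1+O(\varepsilon_0)$. Because $\varepsilon_0=o(s)$, such factors change $\ell$ by at most a constant factor. Therefore
$$\sum_\tau\psi(\tau)\lesssim s\,\Gamma^{1/10}\ell(\tilde D)=o(\ell(\tilde D)),$$
which proves (ii). ∎

## 7 Errors of the two methods

### 7.1 The optimized hyperparameters

**Proof of Theorem 1(a):** By Lemma 7, $f$ attains its minimum over $\Theta$, and every minimizer $U=X+D$ has $\|D\|\lesssim b$. By (4), $|U|_\infty\lesssim\varepsilon_0+\delta b=\varepsilon$. In particular $U$ is an interior stationary point.

It remains to prove uniqueness. Put $\hat W=(I+U)^{-1}$ and $\hat\zeta=\hat Wz=\zeta-\hat WD\zeta$. By (4) and (11),

$$|V\hat\zeta|=\big(1+o(1)+O(\delta b)\big)\|V\|\quad\text{for all }V\in\mathcal V. \tag{17}$$

Let $U,U'$ be minimizers for two points $z,z'$ of the good event, and put $V=U'-U$. Stationarity gives $\hat\zeta^{\mathsf T}V\hat\zeta=\operatorname{tr}\hat WV$, and likewise at $z'$. Subtract these two equations and substitute the second identity of (9), once as written and once with the two points exchanged. The result is
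$$\hat\zeta^{\mathsf T}V\hat W'V\hat\zeta+\hat\zeta'^{\mathsf T}V\hat WV\hat\zeta'-\operatorname{tr}\hat W'V\hat WV=(z'-z)\cdot(\hat W'V\hat\zeta+\hat WV\hat\zeta').$$
For small $c_0$, (17) shows that the left side is at least $\|V\|^2/2$ and the right side is at most $3|z'-z|\,\|V\|$. So $\|U'-U\|\le6|z'-z|$. Taking $z'=z$ proves uniqueness. ∎

### 7.2 Predictions

**Proof of Theorem 1(b):** The last inequality shows that $U$ is even and tame. By (9) and (17), $\hat\zeta$ is odd and tame.

Let $z_{\rm new}$ be $y_{\rm new}$ standardized by its conditional mean and variance at $\theta^*$. Its predictive distribution at $\theta^*$ is standard normal. At a general $\theta$, the covariance of $(z,z_{\rm new})$ is $I+\sum_cu_cP_c^+$, where $P^+_c\succeq0$ and $\sum_cP_c^+\preceq I$. The leading block of $P_c^+$ is $P_c$. Call its off-diagonal column $a_c$; these vectors satisfy the hypothesis of Lemma 5.

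At $\hat\theta$, the predictive mean of $z_{\rm new}$ is $h=\sum_cu_c\,a_c\cdot\hat\zeta$. Its predictive variance is a Schur complement, and so lies within $|U|_\infty$ of 1. On the good event the total variation distance is therefore $O(|h|+\varepsilon)$. By Lemma 5 its expectation is $O(\varepsilon+\Gamma^{-10})=O(\varepsilon)$. ∎

### 7.3 The ideal approach

**Proof of Theorem 2:** The box satisfies Condition 1 for large $\Gamma$. On it the posterior density of $U$ is proportional to $e^{-f(U)/2}\prod_c(1+u_c)^{-1}$, and the product lies between $\Gamma^{-2m}$ and $\Gamma^{2m}$.

Write $U=X+D$ and work on the good event of Lemma 7, noting that $b\le1$. The ball $\|D\|\le1$ lies in the box, and on it $f-f(X)\lesssim1$. Let $\omega$ be its volume.

For dyadic $L\ge Cm\log\Gamma$ consider the two shells
$$\{|D|_\infty\le\tfrac1{10},\ L/2\le\|D\|^2\le L\},\qquad\{|D|_\infty>\tfrac1{10},\ L/2\le\ell(\tilde D)\le L\}$$
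within the box. On both, $f-f(X)\ge L/16$. Both have volume at most $e^{o(L)}(CL)^{m/2}\omega$, the second by Lemma 6. So their posterior probability is at most a constant times
$$\Gamma^{4m}(CL)^{m/2}e^{-L/32+o(L)}\le e^{-L/64}.$$
The sum over $L$ tends to zero. Because $m\log\Gamma=o(\Gamma)$, the shells cover the box except for a set on which $\|D\|^2\lesssim m\log\Gamma$. On that set $|U|_\infty\lesssim\sqrt{m\log\Gamma/\Gamma}$, by (4). ∎

## 8 Discussion

Two lessons follow.

(1) *What limits the evidence framework is accumulated bias.* The random error in each hyperparameter stays of order $\Gamma^{-1/2}$ throughout the range studied. The bias of order $1/\Gamma$ cancels exactly, leaving a bias of order $1/\Gamma^2$. In the worst design, $m$ such biases combine to displace one hyperparameter by $\sqrt m/\Gamma^2$.

(2) *Integration can be the more fragile method.* MacKay (1999) traced the failure of the MAP method to its neglect of volume. At the second level, volume is measured by the prior over the hyperparameters. In section 3.1, many modest preferences of a conventional broad prior multiply together and overwhelm $n$ direct measurements. This does not contradict Bayesian theory, since a truth with all $\theta_c$ equal is atypical of that prior. When the truth is drawn from the prior, Corollary 1 shows that the methods agree. Under the hypotheses of Theorem 1, with $m\ll\Gamma^4$, optimization therefore loses almost nothing in any given prediction when the prior is right, and remains accurate when it is wrong.

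The results have limits. They assume a correctly specified Gaussian linear model in which every hyperparameter is well determined, so they do not cover classes that ought to be switched off. They describe the global maximum and do not say how to find it. The constants have not been optimized, and a factor of $\log\Gamma$ separates Theorem 2 from Proposition 1. For nonlinear models I see no reason for the first-order bias to cancel, and the right exponent there remains open.

## References

Adamczak, R. (2015) A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability* **20**. arXiv:1409.8457.

Datta, G. S., and Lahiri, P. (2000) A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. *Statistica Sinica* **10**: 613–627.

Dicker, L. H., and Erdogdu, M. A. (2017) Flexible results for quadratic forms with applications to variance components estimation. *Annals of Statistics* **45**: 386–414.

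Ekvall, K. O., and Bottai, M. (2025) Uniform inference in linear mixed models. arXiv:2507.19633.

Gull, S. F. (1989) Developments in maximum entropy data analysis. In *Maximum Entropy and Bayesian Methods, Cambridge 1988*, ed. by J. Skilling, pp. 53–71. Kluwer.

Jiang, J. (1996) REML estimation: asymptotic behavior and related topics. *Annals of Statistics* **24**: 255–286.

Jiang, J. (1997) Wald consistency and the method of sieves in REML estimation. *Annals of Statistics* **25**: 1781–1803.

Kackar, R. N., and Harville, D. A. (1981) Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Communications in Statistics A* **10**: 1249–1261.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014) Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics* **67**: 1877–1904.

Ledoux, M., and Talagrand, M. (1991) *Probability in Banach Spaces*. Springer.

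Lotfi, S., Izmailov, P., Benton, G., Goldblum, M., and Wilson, A. G. (2022) Bayesian model selection, the marginal likelihood, and generalization. arXiv:2202.11678.

MacKay, D. J. C. (1992) Bayesian interpolation. *Neural Computation* **4**: 415–447.

MacKay, D. J. C. (1999) Comparison of approximate methods for handling hyperparameters. *Neural Computation* **11**: 1035–1068.

Mingo, J. A., and Speicher, R. (2012) Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis* **262**: 2272–2288.

Neyman, J., and Scott, E. L. (1948) Consistent estimates based on partially consistent observations. *Econometrica* **16**: 1–32.

Petrone, S., Rousseau, J., and Scricciolo, C. (2014) Bayes and empirical Bayes: do they merge? *Biometrika* **101**: 285–302.

Sartori, N. (2003) Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* **90**: 533–549.

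Scott, J. G., and Berger, J. O. (2010) Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics* **38**: 2587–2619.

Zwiernik, P., Uhler, C., and Richards, D. (2017) Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society B* **79**: 1269–1292.
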